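# Lower Bounds for the Cloning of Simplices in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cloning scheme is a finite list of $n$-dimensional simplices, each partitioned into at least two simplices similar to members of the list. The descendants may have different sizes and need not meet face to face. It is proved that, for every $\varepsilon>0$, the total number of descendants in a scheme is at least $c_\varepsilon n^{1/13-\varepsilon}$. A known scheme has $2n$ descendants, so the bound is of the right form, although the best exponent is not determined. It follows that no rule of simplicial partitioning keeps both the number of descendants and the number of similarity classes bounded independently of the dimension.

**Keywords**—Global optimization, Partitioning, Self-similar simplices, Similarity classes, Bisection.

## 1. INTRODUCTION

Simplicial algorithms of global optimization repeatedly select a simplex and replace it by several smaller ones [1,2]. In the plane, the replacement can be done by *cloning*, i.e., by a partition into descendants similar to the parent. Four descendants suffice for any triangle, and two suffice for a right triangle. A statistical model defined for one shape then serves for the whole search. In [1], cloning is abandoned for $n\ge3$, and only the number of descendants and the ratio of edge lengths are assumed to be bounded. It is natural to ask whether this concession is necessary. Could a well chosen simplex, or a short list of simplices, reproduce itself with few descendants in every dimension?

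Earlier work mostly concerns one shape and $k$ mutually congruent descendants. The planar case is settled in [3]. Hill simplices give $k=2^n$ in every dimension, see [4], and the simplex of the affine reflection group $\widetilde F_4$ gives $k=4$ for $n=4$ [5, Lemma 10]. Matoušek proved that $k=2$ is impossible for $n\ge3$ [6]. The number $k$ must be a cube for $n=3$ [7] and a square for $n=4$ [8]. Descendants of different sizes are allowed in [9], where at least nine are shown to be needed for an acute tetrahedron. None of these results gives a bound that grows with $n$.

Several shapes are used in mesh refinement. The bisection of Maubach [10] and Traxler [11], started from a suitable simplex, produces only $n$ similarity classes. Bisection of the longest edge can degenerate for $n\ge3$ [12,13]. Bey proved that an affine invariant rule with $2^n$ descendants produces at least $n!/2$ classes from almost every simplex [14]. This does not restrict specially chosen simplices, which are the ones relevant to cloning.

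The present paper gives a lower bound for all simplices and all rules. Suppose that each simplex of a finite list is partitioned into at least two simplices similar to members of the list. We prove that the total number of descendants is at least $n^{1/13-o(1)}$. No assumption is made on their sizes or on how they meet. To our knowledge, it was not known that this number tends to infinity, even for a single shape or for bisection.

The proof starts from the observation that a descendant in a small partition keeps almost all vertices of its parent. This yields two similarities of one simplex that are almost permutations of its vertices. A comparison of distances shows that a certain cycle of vertices is long, while a comparison of traces shows that it is short. The use of angles that cannot be subdivided follows [7,8]. The use of the spectrum of a similarity goes back to [6].

## 2. CLONING SCHEMES

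Simplices in $\mathbb R^n$ are $n$-dimensional unless stated otherwise. A *partition* of a simplex is a finite family of simplices with disjoint interiors whose union is that simplex. Similarities may reverse orientation.

A *cloning scheme* consists of simplices $S_1,\dots,S_m\subset\mathbb R^n$, called *prototypes*, and of a partition of each $S_c$ into $k_c\ge2$ *descendants*, each similar to a prototype. Its *size* is
$$K=k_1+\dots+k_m .$$
Ordinary cloning is the case $m=1$. For each descendant, we fix a prototype and a similarity mapping that prototype onto the descendant.

Let $S$ have vertices $v_0,\dots,v_n$. Denote by $F_j$ the facet opposite to $v_j$, and by $h_j$ the *height* of $v_j$ above the hyperplane of $F_j$. A simplex $T\subseteq S$ *keeps* $v_j$ if $v_j$ is a vertex of $T$ and the opposite facet of $T$ lies in $F_j$. A kept vertex has the same height in $T$ as in $S$. The *defect* $\operatorname{def}(T,S)$ is the number of vertices of $S$ that are not kept. Clearly,
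$$\operatorname{def}(T',S)\le \operatorname{def}(T',T)+\operatorname{def}(T,S)\qquad\text{for } T'\subseteq T\subseteq S. \tag{1}$$
If a similarity $f$ maps a simplex $S'$ into $S$, its defect is $\operatorname{def}(f(S'),S)$.

**LEMMA 1.** *If $T$ belongs to a partition of $S$ into $k\ge2$ simplices, then $\operatorname{def}(T,S)\le2(k-1)$.*

**PROOF.** Let $I$ be the set of indices $j$ such that $T$ has a facet in $F_j$, and put $d=n+1-|I|$. Then $T$ has exactly $d$ facets that are not in the boundary of $S$. Each of them shares an $(n-1)$-dimensional piece with another member of the partition. Different facets give different members, since two members intersect within a hyperplane. Since also $T\ne S$, we have $1\le d\le k-1$.

For $j\in I$, let $w_j$ be the vertex of $T$ outside $F_j$. It remains to show that $w_j\ne v_j$ for at most $k-1$ indices $j\in I$. Put
$$G=\operatorname{conv}\{v_i:i\notin I\},\qquad G_j=\operatorname{conv}(G\cup\{v_j\}).$$
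These faces have dimensions $d-1$ and $d$. The vertex $w_j$ lies in $G_j$, and the $d$ vertices of $T$ other than the $w_j$ lie in $G$.

A partition of a simplex induces a partition of each facet. Repeating this, we obtain a partition of $G_j$ into $d$-dimensional faces of members of the original partition. One of these faces is $T\cap G_j$, because $T$ coincides with $S$ near every relative interior point of $T\cap G_j$.

Suppose that every simplex in this partition of $G_j$ has a facet in $G$. These bases have disjoint relative interiors. Comparing volumes, we see that every apex is as far from the affine hull of $G$ as $v_j$ is. Hence every apex equals $v_j$, and in particular $w_j=v_j$.

Consequently, if $w_j\ne v_j$, some member $T_j\ne T$ has $d+1$ vertices in $G_j$, at least two of them outside $G$. If $T_j=T_l$ with $j\ne l$, this member has at least $d+3$ vertices in the $(d+1)$-dimensional face $\operatorname{conv}(G\cup\{v_j,v_l\})$, which is impossible. Thus the $T_j$ are distinct, and there are at most $k-1$ of them. ∎

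**REMARK 1.** Let a similarity $f$ with ratio $e^{-\delta}<1$ and defect $d$ map $S$ into itself. If $v_j$ is kept, then $v_j=f(v_{j'})$ for some $j'$, and $\log h_{j'}=\log h_j+\delta$. The map $j\mapsto j'$ is injective. Therefore the vertices split into $d$ chains, each ending at a vertex that is not kept. Along each chain, the logarithms of the heights form an arithmetic progression with difference $\delta$.

## 3. SELECTION OF TWO SIMILARITIES

Consider a cloning scheme of size at most $K$, and put
$$D=4K^2\ge16 .$$

**LEMMA 2.** *Let $n\ge2KD$. There are a prototype $S$, two distinct vertices $v_0,v_1$ of $S$, and similarities $\varphi,\psi$ of $S$ into itself with the following properties.*

*(a) Both similarities have defect at most $D$.*

*(b) $\varphi(v_0)=v_0$, and $\varphi(S)$ coincides with $S$ near $v_0$.*

*(c) $\psi(v_0)=v_1$.*

*(d) The ratio of $\varphi$ is $1/\rho$, where $0<\log\rho\le DK/n$.*

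**PROOF.** Restrict the scheme to a minimal nonempty set of prototypes that is closed under passing to descendants. Every prototype $S'$ can now be reached from every prototype $S$ by successive partitions, with each prototype used as a parent at most once. By Lemma 1 and (1), there is a similarity
$$g:S'\to S\quad\text{with defect at most }\sum_c2(k_c-1)\le2K-2. \tag{2}$$

*Construction of $\varphi$.* Call a prototype together with one of its vertices a *state*. Draw an arrow from $(S,v)$ to $(S',v')$ if one of the fixed similarities maps $S'$ onto a descendant of $S$ and maps $v'$ to $v$. Every state has an outgoing arrow. Hence every state has a path, possibly of length zero, to a *cyclic* state, i.e., a state on a directed cycle.

The solid angle at the marked vertex does not increase along an arrow, so it is constant along a cycle. Thus, for a cyclic state $(S_c,v)$, the descendant used by the cycle coincides with $S_c$ near $v$. A descendant cannot do this at two vertices, since it would then have a facet in every facet of $S_c$ and would equal $S_c$. So $S_c$ has at most $k_c$ cyclic states, and there are at most $K$ in total.

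For any cyclic state $(S,v_0)$, compose the similarities along a shortest cycle through it. The result $\varphi$ satisfies (b) and has ratio less than one. Its defect is at most
$$\sum_c 2k_c(k_c-1)\le2K^2. \tag{3}$$

*Construction of $\psi$.* Since $n\ge2K^2$, some cyclic state $(S,v_0)$ can be reached from at least $2K$ states of one prototype. Fix this cyclic state and its map $\varphi$.

Starting from $(S,v_0)$, select states one at a time, each having an arrow to a state selected earlier. Stop as soon as some prototype $S'$ has $2K$ selected states. Each selected state $(S',u)$ has a path to $(S,v_0)$ that visits every prototype at most $2K$ times. The path gives a similarity $f_u:S\to S'$ with $f_u(v_0)=u$ and with defect at most $2K(2K-2)$.

Take $g$ from (2). It maps all but at most $2K-2$ vertices of $S'$ to vertices of $S$. At least two selected vertices are therefore mapped to vertices of $S$, and one of them, $u$, satisfies $g(u)\ne v_0$. Put $v_1=g(u)$ and $\psi=g\circ f_u$. The defect of $\psi$ is at most $(2K+1)(2K-2)\le D$. This proves (a) and (c).

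*The ratio of $\varphi$.* Put $\delta=\log\rho$. By (3) and Remark 1, at most $2K^2$ vertices of $S$ have the logarithm of their height in a given half-open interval of length $\delta$. By (2), the corresponding number for any prototype is at most $2K^2+2K-2\le D$.

Now pass repeatedly from a prototype to a descendant of largest volume. This leads to a cycle of distinct prototypes, and so to a similarity of some prototype into itself with defect less than $2K$. It multiplies volumes by a factor between $\prod_ck_c^{-1}\ge e^{-K}$ and $1$, the value $1$ being excluded. Its ratio is therefore $e^{-\delta'}$ with $0<\delta'\le K/n$.

Since $n\ge2KD$, one of its chains has at least $D+1$ vertices. The logarithms of the heights of $D+1$ consecutive ones span an interval of length $D\delta'$. Hence $\delta\le D\delta'\le DK/n$. ∎

## 4. HEIGHTS ALONG A CYCLE

Let $S,\varphi,\psi$ be as in Lemma 2, and take $v_0$ as the origin. The vectors
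$$e_j=v_j/h_j,\qquad j=1,\dots,n,$$
form a basis, in general not an orthogonal one. The point $e_j$ is the point of the ray through $v_j$ at distance one from the hyperplane of the other rays.

By (b), $\varphi=\rho^{-1}Q$, where the orthogonal map $Q$ preserves the cone spanned by these rays. Therefore
$$Qe_j=e_{\sigma(j)}$$
for a permutation $\sigma$ of $\{1,\dots,n\}$. Since $\varphi(v_j)\in S$,
$$h_j\le\rho\,h_{\sigma(j)}. \tag{4}$$

Equality holds in (4) whenever $\varphi(S)$ keeps $v_{\sigma(j)}$, so (4) is strict for at most $D$ indices. Every cycle of $\sigma$ contains such an index, because $\rho>1$. Thus $\sigma$ has at most $D$ cycles, and the norms $\|e_j\|$ take at most $D$ values.

Let $N$ be the length of the cycle containing the index $1$.

**LEMMA 3.** *The inequality $n\le9D^2N$ holds.*

**PROOF.** Call $j\in\{2,\dots,n\}$ *good* if $\psi(S)$ keeps $v_j$ and (4) is an equality. For a good $j$, write $v_j=\psi(v_{j'})$. Here $j'\ne0$, because $\psi(v_0)=v_1$. Since $\psi$ multiplies distances and heights by the same factor, $\|v_j-v_1\|/h_j=\|e_{j'}\|$. Hence the expression
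$$\|e_j\|^2-2y_j\langle e_j,e_1\rangle+y_j^2\|e_1\|^2,\qquad y_j=h_1/h_j, \tag{5}$$
takes at most $D$ values over the good indices.

At most $2D+1$ indices in $\{1,\dots,n\}$ are not good, and every cycle contains one of them. So there is a run $j,\sigma(j),\dots,\sigma^{L-1}(j)$ of good indices with $L\ge n/(2D+1)-1$.

Consider the indices $j,\sigma^N(j),\sigma^{2N}(j),\dots$ in this run. Since $Q^Ne_1=e_1$, the coefficients of the quadratic polynomial (5) are the same for all of them. Their values of $y$ are distinct, since they form a geometric progression with ratio $\rho^N$. A quadratic polynomial takes each value at most twice, so there are at most $2D$ such indices. Thus $L\le2DN$, and
$$n\le(2D+1)(2DN+1)\le9D^2N. \qquad ∎$$

Define a positive sequence of period $N$ by
$$P(t)=h_1/h_{\sigma^t(1)},\qquad t\in\mathbb Z .$$
By (4),
$$P(t+1)\le\rho P(t),\quad\text{with equality for all but at most } D \text{ residues } t \bmod N. \tag{6}$$

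A sequence on $\mathbb Z$ is called *$M$-sparse* if it is a real linear combination of at most $M$ indicator functions of residue classes. The moduli are arbitrary and may differ from each other.

**LEMMA 4.** *The sequence $P$ is $6D^2$-sparse.*

**PROOF.** Write $\psi(x)=\tau Ux+v_1$ with $\tau>0$ and $U$ orthogonal. Put $z=U^{-1}v_1$, and define a linear functional by $\lambda(e_l)=1/h_l$. All matrices and coordinates below refer to the basis $e_1,\dots,e_n$.

Let $J$ be the set of $j\in\{2,\dots,n\}$ such that $\psi(S)$ keeps $v_j$. For $j\in J$, write $v_j=\psi(v_{j'})$ as before, and let $J'$ be the set of these $j'$. Both $J$ and $J'$ omit at most $D+1$ indices of $\{1,\dots,n\}$. Since $h_j=\tau h_{j'}$,
$$Ue_{j'}=e_j-\tau^{-1}\lambda(e_{j'})v_1,\qquad U^{-1}e_j=e_{j'}+\lambda(e_j)z\qquad(j\in J). \tag{7}$$

Moreover, $\psi$ maps $F_{j'}$ into $F_j$. Thus $U$ maps the span of $\{e_l:l\ne j'\}$ onto the span of $\{e_l:l\ne j\}$. It follows that $Ue_l$ has zero coordinates in $J$ if $l\notin J'$, and that $U^{-1}e_l$ has zero coordinates in $J'$ if $l\notin J$. In particular, $z$ has zero coordinates in $J'$. Also, $v_1=h_1e_1$ has zero coordinates in $J$.

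Define $\Pi$ by $\Pi e_{j'}=e_j$ for $j\in J$, and $\Pi e_l=0$ for $l\notin J'$. Define $E$ and $E'$ by
$$U=\Pi-\tau^{-1}v_1\lambda+E,\qquad U^{-1}=\Pi^{T}+z\lambda+E'. \tag{8}$$
By (7) and the preceding paragraph, $E$ vanishes in the rows $J$ and in the columns $J'$. Likewise, $E'$ vanishes in the rows $J'$ and in the columns $J$. Each of them has at most $(D+1)^2$ nonzero entries.

An orthogonal map has the same trace as its inverse, so
$$\operatorname{tr}(Q^tU)=\operatorname{tr}(Q^{-t}U^{-1}),\qquad t\in\mathbb Z. \tag{9}$$
The matrix of $Q$ is a permutation matrix, and transposition gives $\operatorname{tr}(Q^t\Pi)=\operatorname{tr}(Q^{-t}\Pi^T)$. Also, $\lambda(Q^tv_1)=P(t)$. Substitution of (8) into (9) therefore gives $P=\tau(W-R)$, where
$$W(t)=\operatorname{tr}(Q^tE)-\operatorname{tr}(Q^{-t}E'),\qquad R(t)=\lambda(Q^{-t}z)=\sum_{l\notin J'}\frac{z_l}{h_{\sigma^{-t}(l)}} .$$

For fixed $a,b$, the set of $t$ with $\sigma^t(a)=b$ is empty or is a residue class. Hence $W$ is $2(D+1)^2$-sparse.

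The term of $R$ with index $l$ is multiplied by $\rho^{-1}$ when $t$ increases by one, unless (4) is strict at the index $\sigma^{-t-1}(l)$. Hence $R(t+1)-\rho^{-1}R(t)$ is $D(D+1)$-sparse.

It follows that $P(t+1)-\rho^{-1}P(t)$ is $\bigl(4(D+1)^2+D(D+1)\bigr)$-sparse. By (6), $P(t+1)-\rho P(t)$ is $D$-sparse. The difference of these two sequences is $(\rho-\rho^{-1})P(t)$. The total number of residue classes is at most $5(D+1)^2\le6D^2$. ∎

## 5. THE LOWER BOUND

It remains to show that a sparse sequence satisfying (6), with $\rho$ close to one, has a short period. There is no bound on the coefficients of the residue classes. We therefore choose one Fourier coefficient and remove exactly those classes that do not contribute to it. The choice uses the Fejér kernel, as is standard for power sums [15]. The removal uses difference operators familiar from the factorization of cyclic groups [16].

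Let $\omega(N)$ be the number of distinct prime divisors of $N$.

**LEMMA 5.** *Let $\rho>1$ and $N\ge2D$. If a positive $M$-sparse sequence $P$ of period $N$ satisfies (6), then*
$$\rho-1+\frac{4\pi D}{N}\ \ge\ \frac{1}{\sqrt2\,D^{3/2}M\,4^{\omega(N)}} .$$

**PROOF.** Put $\mu(t)=\rho P(t)-P(t+1)\ge0$, and let $\mu_0$ be the sum of $\mu$ over one period. Then $\mu_0>0$, since $\rho>1$ and $P>0$. From $P(t)-P(t+1)\le\mu(t)$ we obtain
$$\max P-\min P\le\mu_0. \tag{10}$$

Let $\hat\mu(\nu)=\sum_{t=0}^{N-1}\mu(t)e^{2\pi i\nu t/N}$. The Fejér kernel is nonnegative, and $\mu$ has at most $D$ nonzero values in a period. Therefore
$$\sum_{|\nu|<2D}\Bigl(1-\frac{|\nu|}{2D}\Bigr)|\hat\mu(\nu)|^2\ \ge\ 2D\sum_{t=0}^{N-1}\mu(t)^2\ \ge\ 2\mu_0^2 .$$
The term $\nu=0$ equals $\mu_0^2$, and the other weights add up to $2D-1$. Hence $|\hat\mu(\nu)|\ge\mu_0/\sqrt{2D}$ for some $\nu$ with $1\le\nu<2D$.

Put $\chi=e^{2\pi i\nu/N}$. Its order $q$ divides $N$ and satisfies $q>N/(2D)\ge1$. Also, $|1-\chi|\le4\pi D/N$. Denote the mean of a periodic sequence by $\mathbb E$. Since $\mathbb E[\mu(t)\chi^t]=(\rho-\chi^{-1})\,\mathbb E[P(t)\chi^t]$,
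$$\bigl|\mathbb E[P(t)\chi^t]\bigr|\ \ge\ \frac{\mu_0}{N\sqrt{2D}\,(\rho-1+4\pi D/N)}. \tag{11}$$

Fix a representation of $P$ by at most $M$ residue classes. Let $p$ be a prime divisor of $q$, and let $p^a$ be its highest power dividing $q$. Let $s_p$ be the least common multiple of $q/p$ and of those moduli in the representation that are not divisible by $p^a$. Then $\chi^{s_p}$ has order $p$. Replacing $s_p$ by a suitable multiple, we may assume that $|1-\chi^{-s_p}|\ge1$. Define
$$(\Delta_pX)(t)=X(t)-X(t+s_p),\qquad \Delta=\prod_{p\mid q}\Delta_p .$$

A modulus in the representation that is not divisible by $q$ divides some $s_p$. So $\Delta$ annihilates the indicator of the corresponding class. Every remaining class has density at most $1/q$. Thus $\Delta P$ is supported on a set of density at most $2^{\omega(q)}M/q$. By (10), $|\Delta P|\le2^{\omega(q)-1}\mu_0$.

Finally, $\Delta$ multiplies $\mathbb E[P(t)\chi^t]$ by $\prod_{p\mid q}(1-\chi^{-s_p})$, whose modulus is at least one.Ience
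$$\bigl|\mathbb E[P(t)\chi^t]\bigr|\le\mathbb E|\Delta P|\le\frac{4^{\omega(q)}M\mu_0}{2q}\le\frac{4^{\omega(N)}DM\mu_0}{N}.$$
Comparison with (11) proves the lemma. ∎

**THEOREM 1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $n\ge1$, every cloning scheme in $\mathbb R^n$ has size*
$$K\ \ge\ c_\varepsilon\,n^{1/13-\varepsilon}.$$
*In particular, if an $n$-simplex is partitioned into $k\ge2$ simplices similar to itself, of arbitrary sizes, then $k\ge c_\varepsilon n^{1/13-\varepsilon}$.*

**PROOF.** Put $D=4K^2$. If $n<18D^3$, the assertion holds with a suitable constant. Let $n\ge18D^3$. Then Lemma 2 applies, and Lemma 3 gives $N\ge n/(9D^2)\ge2D$. By Lemma 2(d), $\log\rho\le1$, so $\rho-1\le2DK/n\le D^3/n$. Therefore
$$\rho-1+\frac{4\pi D}{N}\le\frac{(1+36\pi)D^3}{n}\le\frac{115\,D^3}{n}.$$
By Lemma 4, we may apply Lemma 5 with $M=6D^2$. This yields
$$n\ \le\ 1000\,D^{13/2}\,4^{\omega(N)}=1000\,(2K)^{13}\,4^{\omega(N)}. \tag{12}$$

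Only finitely many primes satisfy $p^{\varepsilon}<4$. Hence $4^{\omega(N)}\le C_\varepsilon N^{\varepsilon}\le C_\varepsilon n^{\varepsilon}$, and the theorem follows from (12). ∎

An optimization algorithm need not partition similar simplices in the same way. Its choice may depend on function values or on the history of the search. The bound applies to such rules as well.

**THEOREM 2.** *Let generation $0$ consist of one $n$-simplex. Let each further generation be obtained by partitioning every simplex of the preceding one, in any way, into at least $2$ and at most $k$ simplices. Then generations $0,\dots,g$ contain at least*
$$\min\bigl\{g+1,\ c_\varepsilon n^{1/13-\varepsilon}/k\bigr\}$$
*similarity classes.*

**PROOF.** Let $m_t$ be the number of classes in generations $0,\dots,t$. If $m_{t+1}>m_t$ for all $t<g$, then $m_g\ge g+1$.

Otherwise $m_{t+1}=m_t$ for some $t<g$. Choose one simplex of each class from generations $0,\dots,t$, together with its partition. These simplices form a cloning scheme of size at most $km_t$, and Theorem 1 applies. ∎

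**REMARK 2.** In particular, indefinitely repeated bisection produces at least $\tfrac12c_\varepsilon n^{1/13-\varepsilon}$ similarity classes. This holds for every initial simplex, every choice of the edges, and every choice of the dividing points.

## 6. EXAMPLES

**EXAMPLE 1.** The following known scheme [10,11], also described in [8], shows that the lower bound of Theorem 1 cannot grow faster than linearly. Let $u_1,\dots,u_n$ be the standard basis, and put $b_0=0$ and $b_j=u_1+\dots+u_j$. Define
$$H_i=\operatorname{conv}\{b_0,\dots,b_i,\tfrac12b_{i+1},\dots,\tfrac12b_n\},\qquad i=0,\dots,n .$$

For $i\ge1$, bisect the edge $[b_0,b_i]$ of $H_i$. One half is $H_{i-1}$. The isometry replacing $(x_1,\dots,x_i)$ by $(1-x_i,\dots,1-x_1)$ preserves $H_i$ and exchanges the two halves. Since $H_n=2H_0$, the simplices $H_1,\dots,H_n$ form a scheme of size $2n$. The least size $K_n$ of a cloning scheme in $\mathbb R^n$ thus satisfies
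$$n^{1/13-o(1)}\le K_n\le2n .$$

**EXAMPLE 2.** The map $\varphi$ alone gives no restriction on the dimension. Let
$$S=\operatorname{conv}\{0,\,2^{1/n}u_1,\,2^{2/n}u_2,\dots,2u_n\},$$
and bisect the edge $[0,2u_n]$. The half containing the origin is similar to $S$, with ratio $2^{-1/n}$, and has defect $2$ in every dimension. Lemmas 3–5 show that, for large $n$, such a simplex has no similarity of bounded defect taking the origin to another vertex.

**REMARK 3.** Example 2 relies on a symmetry of a vertex cone. If no vertex cone of a prototype has a nontrivial symmetry, then $\varphi$ is a homothety and keeps no vertex. The estimate (3), which holds in every dimension, then gives $n+1\le\sum_c2k_c(k_c-1)$. A bisection scheme without such symmetries therefore has at least $(n+1)/4$ prototypes.

## 7. CONCLUSIONS

Planar cloning combines a bounded number of descendants with a bounded number of shapes. These two properties cannot be kept together as the dimension grows. Unequal sizes, partitions that are not face to face, and a special choice of the initial simplex do not help. The least size of a cloning scheme lies between two powers of the dimension.

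The sharp order is not obtained here, and the exponent $1/13$ is probably far from the best possible. It remains open whether $K_n$ is of order $n$. It also remains open whether cloning of a single shape, with descendants of arbitrary sizes, requires exponentially many of them.
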